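\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{deff}[theorem]{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\hg}{\widehat{\mathbf{g}}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
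\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\DADAM}{\textsc{Dadam}$^3$}

\title{A Short Convergence Proof for a Decentralized Adaptive Momentum Method for Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm \DADAM{} of Barazandeh, Huang and Michailidis solves stochastic min-max games over a network in which every node keeps its own adaptive step-sizes. Their main theorem bounds the average squared gradient under the Minty condition, and its proof is a long computation with the matrix of all local iterates. We give a short, self-contained proof. In the norm weighted by the harmonic mean of the local scalings, the network average follows a single optimistic gradient recursion. Momentum, adaptivity and disagreement between nodes form one remainder, and one quadratic identity then yields the theorem. The argument allows a larger step-size and any summable momentum sequence, and it removes a factor equal to the number of nodes from the network term. The constants are explicit and do not depend on the network. They replace the expressions printed in the original paper, for which we give a counterexample.
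\end{abstract}

\noindent\textbf{Keywords:} min-max problems, Minty variational inequality, decentralized optimization, adaptive momentum, optimistic gradient method

\section{Introduction}

Adaptive methods such as AdaGrad~\cite{duchi}, Adam~\cite{adam} and AMSGrad~\cite{reddi} choose a step-size for each coordinate from the gradients observed so far. On a network, different nodes observe different gradients, so they end up with different step-sizes. This is an obstacle for min-max games. Their analysis usually tracks the distance to a solution, and each node now measures that distance in its own norm.

Barazandeh, Huang and Michailidis~\cite{bhm} proposed such a method, \DADAM{}, for games satisfying the Minty Variational Inequality (VI) condition. Their main result~\cite[Theorem~5.1]{bhm} bounds the average squared gradient by three terms. The first decays with the number of iterations $N$, the second with the batch size and the number of nodes $M$, and the third with the number of communication rounds $t$. The proof rests on seven lemmas and on a potential that adds up the $M$ local squared distances, each in its local norm.

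The goal of this paper is a \emph{short proof of that theorem}. We measure only one distance, that of the network average, and we weight it by the \emph{harmonic mean} of the local scalings. This weight exactly cancels the step-size felt by the average, so the Minty condition applies however much the local step-sizes differ. Communication does not move the average, so the mixing matrix never enters the potential. The whole proof consists of two elementary lemmas and three estimates, and it quotes no earlier result.

Section~\ref{sec:related} reviews earlier work and credits the ideas that we borrow. Sections~\ref{sec:problem} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:conv} states the theorem, and Section~\ref{sec:examples} shows why two details of the original statement have to be amended. The proofs are in the Supplement.

\section{Related Work}\label{sec:related}

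\subsection{Adaptive and Decentralized Minimization Problems}
Telescoping a distance whose weights increase is the standard device for AdaGrad and AMSGrad~\cite{duchi,reddi}. It is also standard to replace the current step-size by the previous one, which does not depend on the current sample, and to pay for this with the total variation of the step-sizes~\cite{clsh}. In decentralized optimization one commonly studies the network average and bounds the disagreement separately~\cite{lian,ckzl}. We use all three devices. Decentralized AMSGrad-type updates were proposed in~\cite{nazari}. They can miss stationary points when the nodes have different objectives, and~\cite{ckzl} repairs this by driving the step-sizes to consensus. In the setting of~\cite{bhm} the objective is shared, and no such consensus is needed.

\subsection{Min-Max Saddle Point Problems}
The optimistic gradient method is due to Popov~\cite{popov}. Without constraints it coincides with the reflected gradient method of Malitsky~\cite{malitsky}. Our quadratic identity, and the way its last term is absorbed by Lipschitz continuity, belong to the classical analysis of these methods. Variable metrics combined with summable errors are familiar from operator splitting~\cite{vu}. Adaptive methods on a single node are analyzed under the Minty condition in~\cite{oadagrad,btm,douli,scaled}. Among these, \cite{btm} treats the single-node version of \DADAM{}. The closest in technique is~\cite{scaled}, which studies a single-call method with a lagged scaling in the corresponding weighted norm, with a step-size of the same order as ours.

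\subsection{Decentralized Min-Max Problems}
Non-adaptive decentralized methods under the Minty condition appear in~\cite{dposg,localeg}. In particular, \cite{dposg} already uses several communication rounds per iteration and compares the network average with a centralized optimistic method. Adaptive methods that track the step-sizes across nodes are studied in~\cite{dadast} for non-convex-strongly-concave games. None of these results covers \DADAM{}, and the only earlier proof of the theorem that we know of is the one in~\cite{bhm}. What we add to the tools above is the reduction of \DADAM{} to one perturbed recursion in the harmonic-mean norm.

\section{Preliminaries and Problem Formulation}\label{sec:problem}

A network of $M$ nodes solves the game
\begin{equation}\label{eq:game}
\min_{\btheta\in\R^{p_1}}\ \max_{\balpha\in\R^{p_2}}\ F(\btheta,\balpha)=\E_{\bxi\sim\mathcal D}[f(\btheta,\balpha;\bxi)],
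\end{equation}
where $F$ need not be convex in $\btheta$ or concave in $\balpha$. As in~\cite{bhm}, all nodes sample from the same distribution $\mathcal D$, and they communicate through a mixing matrix $\W\in\R^{M\times M}$. We put $d=p_1+p_2$ and write $\nabla F=(\nabla_{\btheta}F,-\nabla_{\balpha}F)$ for the signed gradient, and likewise $\nabla f$.

\begin{deff}[$\epsilon$-SFNE]
A random point $\y\in\R^d$ is an $\epsilon$-stochastic first-order Nash equilibrium of~\eqref{eq:game} if $\E\|\nabla F(\y)\|^2\le\epsilon^2$.
\end{deff}

\textbf{Notation:} The product $\odot$, and all powers, maxima and inequalities of vectors, are entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a positive vector $\bh$, let $\langle\bu,\bw\rangle_{\bh}=\langle\bh\odot\bu,\bw\rangle$ and $\|\bu\|_{\bh}^2=\langle\bu,\bu\rangle_{\bh}$. Given local vectors $\x_{1,k},\dots,\x_{M,k}$, their average is $\bar\x_k$, and the matrix having them as columns is $\X_k$. Finally, $\J=\frac1M\one\one^\top$.

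\section{The Decentralized Adaptive Momentum Algorithm}\label{sec:alg}

Algorithm~\ref{alg} restates \DADAM{}. Its inputs are deterministic, and all samples are independent.

\begin{algorithm}[H]
\caption{\DADAM{}~\cite{bhm}}\label{alg}
\DontPrintSemicolon
\KwIn{$\beta_{1,k},\beta_2,\beta_3\in[0,1)$; $\eta>0$; batch sizes $m_k\ge1$; $\W$; an integer $t\ge1$; vectors $\tv_{i,0}>0$}
Set $\x_{i,0}=\m_{i,0}=\bv_{i,0}=\bd_{i,0}=\mathbf 0$ for every node $i$\;
\For{$k=1,\dots,N$}{
$\Z_k=(\X_{k-1}-\eta\bD_{k-1})\W^t$\;
\For{each node $i$}{
$\hg_{i,k}=\frac1{m_k}\sum_{j=1}^{m_k}\nabla f(\z_{i,k};\bxi_{i,k}^j)$, where $\bxi_{i,k}^j\sim\mathcal D$\;
$\m_{i,k}=\beta_{1,k}\m_{i,k-1}+(1-\beta_{1,k})\hg_{i,k}$\;
$\bv_{i,k}=\beta_2\bv_{i,k-1}+(1-\beta_2)\hg_{i,k}\odot\hg_{i,k}$\;
$\tv_{i,k}=\beta_3\tv_{i,k-1}+(1-\beta_3)\max(\tv_{i,k-1},\bv_{i,k})$\;
$\bd_{i,k}=\tv_{i,k}^{-1/2}\odot\m_{i,k}$\;
}
$\X_k=(\X_{k-1}-\eta\bD_k)\W^t$\;
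}
\end{algorithm}

Two remarks explain the proof.

\noindent\textbf{(1)} The matrix $\W$ will be doubly stochastic, so the averages satisfy
\begin{equation}\label{eq:avg}
\bar\z_k=\bar\x_{k-1}-\eta\bar\bd_{k-1},\qquad \bar\x_k=\bar\x_{k-1}-\eta\bar\bd_k .
\end{equation}
This is the optimistic gradient recursion with directions $\bar\bd_k$.

\noindent\textbf{(2)} Define
\begin{equation}\label{eq:weights}
\ba_{i,k}=\tv_{i,k}^{-1/2},\qquad \bh_k=\bar\ba_k^{-1},
\end{equation}
so that $\bh_k$ is the harmonic mean of the local scalings $\tv_{i,k}^{1/2}$. Every $\m_{i,k}$ estimates the same vector $\nabla F(\bar\z_k)$. Therefore $\bar\bd_k$ equals $\bar\ba_{k-1}\odot\nabla F(\bar\z_k)$ plus an error, which Lemma~\ref{lem:dir} bounds. The weight $\bh_{k-1}$ cancels the factor $\bar\ba_{k-1}$.

\section{Convergence Analysis}\label{sec:conv}

We work under the four assumptions of~\cite{bhm}.

\begin{assum}\label{as:f}
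For all $\x,\y\in\R^d$:
\begin{enumerate}
\item $\E\,\nabla f(\x;\bxi)=\nabla F(\x)$;
\item $\|\nabla f(\x;\bxi)\|_\infty\le G_\infty$ for every $\bxi$;
\item $\E\|\nabla f(\x;\bxi)-\nabla F(\x)\|^2\le\sigma^2$;
\item $\|\nabla F(\x)-\nabla F(\y)\|\le L\|\x-\y\|$.
\end{enumerate}
\end{assum}

\begin{assum}[Minty VI condition]\label{as:minty}
Some $\x_*\in\R^d$ satisfies $\langle\nabla F(\x),\x-\x_*\rangle\ge0$ for all $\x\in\R^d$.
\end{assum}

\begin{assum}\label{as:bdd}
$\|\x_*\|\le D/2$, and almost surely $\|\z_{i,k}\|\le D/2$ for all $i$ and $k$.
\end{assum}

\begin{assum}[Mixing matrix]\label{as:W}
$\W$ is doubly stochastic and $\rho:=\|\W-\J\|<1$.
\end{assum}

Thus $\rho$ is the second largest singular value of $\W$. For symmetric $\W$ it is the larger of the moduli of the second and the last eigenvalue.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:f}--\ref{as:W} hold, let $G_0>0$, and suppose that
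\[
b:=\sum_{k\ge1}\beta_{1,k}<\infty,\qquad 72\,\eta^2L^2\le G_0^2,\qquad G_0^2\le\tv_{i,0}\le G_\infty^2\ \text{ for all } i .
\]
Put $\kappa=G_\infty/G_0$ and $K=289\kappa+8D/\eta$. Then, for all $N,M,t\ge1$,
\begin{equation}\label{eq:main}
\frac1N\sum_{k=1}^N\E\|\nabla F(\bar\z_k)\|^2\le\frac{B_1}{N}+\frac{B_2}{MN}\sum_{k=1}^N\frac{\sigma^2}{m_k}+\frac{B_3\,\rho^t}{1-\rho^t},
\end{equation}
where
\[
B_1=\kappa dG_\infty^2\Big(\frac{4D^2}{\eta^2}+(1+2b)\kappa K\Big),\qquad B_2=68\kappa^3,\qquad B_3=\kappa^3dG_\infty\eta LK .
\]
\end{theorem}

Theorem~\ref{thm} covers the whole parameter range of~\cite[Theorem~5.1]{bhm}. The momentum there is $\beta_{1,k}=\beta_{1,1}\lambda^{k-1}$ with $\lambda\in(0,1)$, so $b=\beta_{1,1}/(1-\lambda)$, and the upper bound imposed on $\beta_{1,1}$ is not needed. The step-size condition there is $72\eta^2L^2\le G_0^3/G_\infty$, which implies ours because $\kappa\ge1$. The conclusion there is~\eqref{eq:main} with an additional factor $M$ in the last term.

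Two details differ from the printed statement, and both have to.
\begin{itemize}
\item The initial condition is printed as $G_0^2\le\|\tv_{i,0}\|_\infty\le G_\infty^2$, but the proof in~\cite{bhm} uses it entrywise, in the form $\|\tv_{i,0}^{-1/2}\|_\infty\le1/G_0$. We state it as it is used. On the literal reading, no constants make the bound true (Section~\ref{ex:init}).
\item The statement in~\cite{bhm} is labeled informal and refers to the end of its proof for $B_1,B_2,B_3$. With the expressions printed there, the bound is false (Section~\ref{ex:const}), so we supply our own. Our $B_2$ is smaller than the printed one, which exceeds $216\kappa^3$ whenever it is positive. Our $B_1$ and $B_3$ are not always smaller than the printed ones. They have the same linear growth in $d$, and they do not depend on $N$, $M$, $\W$, $t$, $m_k$, $\sigma$, $\beta_2$ or $\beta_3$.
\end{itemize}

The new proof also avoids two gaps in the original one. There, the noise is estimated through $\frac1M\sum_i\|\hg_{i,k}-\nabla F(\z_{i,k})\|^2$, whose mean can be as large as $\sigma^2/m_k$. This does not give the stated factor $1/M$. In addition, the Minty condition is applied to a term containing $\bD_k\W^t$ as though it contained $\bD_k$. Averaging over the nodes first removes both difficulties.

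The complexity bounds of~\cite[Corollary~5.2]{bhm} follow.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm}, let $N\ge3B_1\epsilon^{-2}$ and $t\ge\log_{1/\rho}(1+C)$ with $C=3B_3\epsilon^{-2}$ (any $t\ge1$ if $\rho=0$). Put $Q=3B_2\sigma^2\epsilon^{-2}$. In each row of the table below, some $\bar\z_k$ with $k\le N$ is an $\epsilon$-SFNE of~\eqref{eq:game}. In particular, $N=\tilde{\mathcal O}(\epsilon^{-2})$ iterations suffice.
\begin{center}\upshape
\begin{tabular}{|c|c|c|}
\hline
$m_k$ & $M$ & Further condition on $N$\\ \hline
$\ge Q$ & any & none\\ \hline
$k+1$ & any & $N\ge Q\log(N+1)$\\ \hline
any & $\ge Q$ & none\\ \hline
\end{tabular}
\end{center}
\end{corollary}

Indeed, each of the three terms in~\eqref{eq:main} is then at most $\epsilon^2/3$; the second row uses $\sum_{k=1}^N\frac1{k+1}\le\log(N+1)$. In the last row, \cite{bhm} takes $C$ of order $\epsilon^{-4}$.

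\section{Two Synthetic Examples}\label{sec:examples}

These examples justify the two amendments and play no part in the proof. In both, $p_1=p_2=1$, $M=2$, $\W=\J$, and the gradients are exact. Thus $\rho=\sigma=0$, and the bound reduces to $B_1/N$. We take $\beta_{1,k}=0$, $\beta_2=\beta_3=\frac12$, $G_0=G_\infty=L=G$ and $\eta=\frac1{10}$, which meet the conditions of~\cite{bhm}. The objective is
\[
F(\theta,\alpha)=G\int_0^{\theta-c}\Pi_I(s)\,ds,\qquad \nabla F(\theta,\alpha)=\big(G\,\Pi_I(\theta-c),\,0\big),
\]
where $\Pi_I$ is the projection onto a closed interval $I$ with $0\in I\subseteq[-1,1]$. Assumptions~\ref{as:f} and~\ref{as:minty} hold with $\x_*=(c,0)$. In both examples the two nodes coincide, $\tv_{i,k}$ is constant in $k$, and $\alpha$ stays at $0$. We write $x_k,z_k$ for the $\theta$-coordinates.

\subsection{The Initial Scaling}\label{ex:init}
Let $G=1$, $c=\frac1{20}$, $I=[-c,c]$ and $\tv_{i,0}=(c^2,1)$, so that $\|\tv_{i,0}\|_\infty=G_0^2$. The sequence $z_k$ is $0,\frac15,-\frac1{10},\frac15,-\frac1{10},\dots$. It is bounded, and $\|\nabla F(\bar\z_k)\|=c$ for every $k$. No bound $B_1/N$ can hold for all $N$.

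\subsection{The Printed Constants}\label{ex:const}
Let $c=101$, $I=[-1,0]$ and $\tv_{i,0}=(G^2,G^2)$. The sequence $x_k$ increases by at most $\eta$ per step and stops once it reaches or passes $c$. Hence Assumption~\ref{as:bdd} holds with $D=204$. We have $z_1=0$ and $z_k=k/10$ for $2\le k\le1000$, so for $N=1000$ the left side of~\eqref{eq:main} equals $G^2$. When $\beta_{1,1}=0$, the expression for $B_1$ in~\cite{bhm} is
\[
\frac{G_\infty^2}{\eta^2}\left(\frac{6d}{\sqrt M\,G_0}+\frac{12\eta D\sqrt M\,dG_\infty^2}{G_0^3}+\frac{108\eta^2dG_\infty^3}{G_0^3}\right)=216G^2+\mathcal O(G).
\]
The printed bound therefore reads $G^2\le0.216\,G^2+\mathcal O(G)$, which fails for large $G$.

\section{Conclusion}
In the harmonic-mean norm, the network average of \DADAM{} is a perturbed optimistic gradient method. This reduces the convergence theorem of~\cite{bhm} to the classical single-node argument and a bound on one remainder. The resulting constants are independent of the network, and the variance term decreases in proportion to $1/M$.

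\newpage
\section*{Supplement}

\textbf{Notation.} We assume the hypotheses of Theorem~\ref{thm} and use $\ba_{i,k}$ and $\bh_k$ from~\eqref{eq:weights}. Write
\[
G=G_\infty,\qquad q=\frac{\rho^t}{1-\rho^t},\qquad V=\frac1M\sum_{k=1}^N\frac{\sigma^2}{m_k},\qquad \g_k=\nabla F(\bar\z_k),\qquad \g_{i,k}=\nabla F(\z_{i,k}).
\]
Let $\mathcal F_k$ be the $\sigma$-field generated by the samples of the first $k$ iterations. Both $\ba_{i,k}$ and $\z_{i,k+1}$ are $\mathcal F_k$-measurable.

By Assumption~\ref{as:f}, the entries of $\hg_{i,k}$, $\g_{i,k}$ and $\g_k$ lie in $[-G,G]$. The three moment updates are convex combinations, so induction gives $\|\m_{i,k}\|_\infty\le G$, $\bv_{i,k}\le G^2$ and $G_0^2\le\tv_{i,k-1}\le\tv_{i,k}\le G^2$. Consequently,
\begin{equation}\label{eq:mono}
0<\ba_{i,k}\le\ba_{i,k-1}\le\frac1{G_0},\qquad G_0\le\bh_{k-1}\le\bh_k\le G,\qquad\|\bd_{i,k}\|_\infty\le\kappa .
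\end{equation}
In particular, all expectations below are finite.

\section{Technical Lemmas}

The first lemma is the usual bound on the disagreement between nodes.

\begin{lemma}\label{lem:cons}
For every $k\ge1$, we have $\frac1M\sum_{i}\|\z_{i,k}-\bar\z_k\|\le\eta\kappa\sqrt d\,q$.
\end{lemma}

\begin{proof}
Let $\bP=\mathbf I-\J$ and $\gamma=\eta\kappa\sqrt{dM}$. Then $\W^t\bP=\bP(\W-\J)^t$, and $\|\eta\bD_k\bP\|_F\le\gamma$ for all $k$ by~\eqref{eq:mono}. If $\|\X_{k-1}\bP\|_F\le\gamma q$, the updates show that both $\|\X_k\bP\|_F$ and $\|\Z_k\bP\|_F$ are at most $\rho^t(\gamma q+\gamma)=\gamma q$. Since $\X_0=\mathbf 0$, these bounds hold for every $k\ge1$. The columns of $\Z_k\bP$ are the vectors $\z_{i,k}-\bar\z_k$, so the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

The second lemma writes the average direction as a scaled gradient, a centered noise and a remainder.

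\begin{lemma}\label{lem:dir}
We have $\bar\bd_k=\bar\ba_{k-1}\odot\g_k+\be_k$ with $\be_k=\bn_k+\br_k$, where $\E[\bn_k\mid\mathcal F_{k-1}]=\mathbf 0$ and
\[
\sum_{k=1}^N\|\br_k\|_1\le R:=\kappa d\Big(1+2b+\frac{N\eta Lq}{G_0}\Big),\qquad
\mathcal E:=\sum_{k=1}^N\E\|\be_k\|^2\le\frac{2V}{G_0^2}+8\kappa R .
\]
\end{lemma}

\begin{proof}
The decomposition holds with
\begin{align*}
\bn_k&=\frac1M\sum_{i}\ba_{i,k-1}\odot(\hg_{i,k}-\g_{i,k}),\\
\br_k&=\frac1M\sum_{i}\Big[(\ba_{i,k}-\ba_{i,k-1})\odot\hg_{i,k}+\ba_{i,k}\odot(\m_{i,k}-\hg_{i,k})+\ba_{i,k-1}\odot(\g_{i,k}-\g_k)\Big].
\end{align*}
Given $\mathcal F_{k-1}$, the vector $\bn_k$ is the average of $Mm_k$ independent centered vectors, each with second moment at most $\sigma^2/G_0^2$. Hence it is centered, and $\sum_k\E\|\bn_k\|^2\le V/G_0^2$.

The three terms of $\br_k$ give the three terms of $R$.
\begin{itemize}
\item The first has $\ell_1$ norm at most $G(\|\ba_{i,k-1}\|_1-\|\ba_{i,k}\|_1)$, by~\eqref{eq:mono}. The sum over $k$ telescopes to at most $\kappa d$.
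\item The second has $\ell_1$ norm at most $2\kappa d\beta_{1,k}$, because $\m_{i,k}-\hg_{i,k}=\beta_{1,k}(\m_{i,k-1}-\hg_{i,k})$.
\item The third has $\ell_1$ norm at most $\sqrt d\,L\|\z_{i,k}-\bar\z_k\|/G_0$. By Lemma~\ref{lem:cons}, the average over $i$ is at most $\kappa d\,\eta Lq/G_0$.
\end{itemize}
After $\ba_{i,k}\odot\hg_{i,k}$ cancels, the bracket consists of four products with entries in $[-\kappa,\kappa]$. Thus $\|\br_k\|_\infty\le4\kappa$, and so $\|\be_k\|^2\le2\|\bn_k\|^2+2\|\br_k\|^2\le2\|\bn_k\|^2+8\kappa\|\br_k\|_1$. Taking expectations and summing over $k$ gives the bound on $\mathcal E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

\begin{proof}
Since $\|\g_1\|^2\le dG^2\le B_1$, we may assume $N\ge2$. We bound each of
\[
S=\sum_{k=1}^{N-1}\E\|\bar\bd_k\|^2,\qquad T=\sum_{k=1}^{N-1}\E\|\bar\bd_{k+1}-\bar\bd_k\|_{\bh_k}^2
\]
in terms of the other. Let $1\le k\le N-1$.

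\medskip\noindent\textbf{Bounding $S$.}
Put $\bw=\bar\z_{k+1}-\x_*$. By~\eqref{eq:avg}, $\bar\x_k-\x_*=\bw+\eta\bar\bd_k$ and $\bar\x_{k+1}-\x_*=\bw-\eta(\bar\bd_{k+1}-\bar\bd_k)$. Expanding both squares gives the identity
\begin{equation}\label{eq:id}
\eta^2\|\bar\bd_k\|_{\bh_k}^2=\|\bar\x_k-\x_*\|_{\bh_k}^2-\|\bar\x_{k+1}-\x_*\|_{\bh_k}^2-2\eta\langle\bar\bd_{k+1},\bw\rangle_{\bh_k}+\eta^2\|\bar\bd_{k+1}-\bar\bd_k\|_{\bh_k}^2 .
\end{equation}
Because $\bh_k\odot\bar\ba_k=\one$, Lemma~\ref{lem:dir} yields
\[
\langle\bar\bd_{k+1},\bw\rangle_{\bh_k}=\langle\g_{k+1},\bw\rangle+\langle\bn_{k+1},\bw\rangle_{\bh_k}+\langle\br_{k+1},\bw\rangle_{\bh_k}.
\]
The first term is nonnegative by the Minty condition. The second has mean zero, since $\bh_k$ and $\bw$ are $\mathcal F_k$-measurable. The third is at least $-GD\|\br_{k+1}\|_1$, since $\|\bw\|\le D$.

By~\eqref{eq:avg}, $\bar\x_k$ is the midpoint of $\bar\x_{k-1}$ and $\bar\z_{k+1}$. Induction from $\bar\x_0=\mathbf 0$ gives $\|\bar\x_k\|\le D/2$, and hence $\|\bar\x_k-\x_*\|\le D$. The weights $\bh_k$ are nondecreasing, so summation by parts gives
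\[
\sum_{k=1}^{N-1}\Big(\|\bar\x_k-\x_*\|_{\bh_k}^2-\|\bar\x_{k+1}-\x_*\|_{\bh_k}^2\Big)
\le D^2\Big(\|\bh_1\|_1+\sum_{k=2}^{N-1}\|\bh_k-\bh_{k-1}\|_1\Big)\le dGD^2 .
\]
We sum~\eqref{eq:id} over $k$, take expectations and use $\bh_k\ge G_0$ on the left:
\begin{equation}\label{eq:S}
G_0S\le T+\frac{dGD^2}{\eta^2}+\frac{2GDR}{\eta}.
\end{equation}

\medskip\noindent\textbf{Bounding $T$.}
By Lemma~\ref{lem:dir},
\[
\bar\bd_{k+1}-\bar\bd_k=\bar\ba_k\odot(\g_{k+1}-\g_k)+(\bar\ba_k-\bar\ba_{k-1})\odot\g_k+\be_{k+1}-\be_k .
\]
From~\eqref{eq:avg} we get $\bar\z_{k+1}-\bar\z_k=-\eta(2\bar\bd_k-\bar\bd_{k-1})$. Lipschitz continuity and~\eqref{eq:mono} then give
\begin{align*}
\|\bar\ba_k\odot(\g_{k+1}-\g_k)\|_{\bh_k}^2&\le\frac{\|\g_{k+1}-\g_k\|^2}{G_0}\le\frac{\eta^2L^2}{G_0}\big(6\|\bar\bd_k\|^2+3\|\bar\bd_{k-1}\|^2\big),\\
\|(\bar\ba_k-\bar\ba_{k-1})\odot\g_k\|_{\bh_k}^2&\le\frac{G^3}{G_0}\big(\|\bar\ba_{k-1}\|_1-\|\bar\ba_k\|_1\big).
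\end{align*}
The second bound telescopes to at most $G\kappa^2d$. The squared norm of a sum of four vectors is at most four times the sum of their squared norms. Using $\bar\bd_0=\mathbf 0$, $\bh_k\le G$ and $72\eta^2L^2\le G_0^2$, we obtain
\begin{equation}\label{eq:T}
T\le4\Big(\frac{9\eta^2L^2}{G_0}S+G\kappa^2d+2G\mathcal E\Big)\le\frac{G_0}{2}S+4G\kappa^2d+8G\mathcal E .
\end{equation}

\medskip\noindent\textbf{Combining the two bounds.}
Substituting~\eqref{eq:T} into~\eqref{eq:S} gives
\[
S\le8\kappa^3d+16\kappa\mathcal E+\frac{2\kappa dD^2}{\eta^2}+\frac{4\kappa DR}{\eta}.
\]
For $k<N$ we use $\g_k=\bh_{k-1}\odot(\bar\bd_k-\be_k)$, and for $k=N$ we use $\|\g_N\|^2\le dG^2$. Since $\kappa\ge1$,
\[
\frac1{G^2}\sum_{k=1}^N\E\|\g_k\|^2\le2S+2\mathcal E+d\le17\kappa^3d+34\kappa\mathcal E+\frac{4\kappa dD^2}{\eta^2}+\frac{8\kappa DR}{\eta}.
\]
The bound on $\mathcal E$ in Lemma~\ref{lem:dir} and the inequality $\kappa d\le R$ now give
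\[
\sum_{k=1}^N\E\|\g_k\|^2\le68\kappa^3V+\kappa G^2\Big(\frac{4dD^2}{\eta^2}+KR\Big)=B_1+B_2V+B_3Nq .
\]
Dividing by $N$ proves~\eqref{eq:main}.
\end{proof}

\end{document}
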